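# Escaping Saddle Points with a Dimension-Free Number of Function Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the number of function evaluations needed to escape saddle points is governed by the effective dimension of the Hessian, with no dependence on the ambient dimension $d$. Suppose that $f$ has a $\rho$-Lipschitz Hessian, initial gap $\Delta$, and effective dimension at most $D$ at the curvature scale $\sqrt{\rho\epsilon}$. We give a zeroth-order method that finds an $\epsilon$-local minimizer with $\tilde O(D\sqrt{\rho}\,\Delta/\epsilon^{3/2})$ evaluations. Even the logarithmic factors are free of $d$, and the bound is optimal up to those factors. If the Hessian has nuclear norm at most $E_1$, the complexity is $\tilde\Theta(E_1\Delta/\epsilon^2)$. If the square roots of its singular values sum to at most $E_{1/2}$, we obtain $\tilde O(E_{1/2}\,\epsilon^{-7/4})$, which removes the additive term $d\,\epsilon^{-3/2}$ from the best previous bound. The eigenvectors of the Hessian may change from point to point. The main tool is a new form of Taylor's theorem: along a Gaussian embedding of $\mathbb R^m$ into $\mathbb R^d$, the usual remainder bounds hold as if the embedding were an isometry, although it stretches lengths by about $\sqrt{d/m}$.

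## 1 Introduction

Zeroth-order methods are now used to fine-tune models with billions of parameters [MGN+23]. These runs make far fewer function evaluations than there are parameters, so they could not assemble even one gradient by finite differences. The classical guarantees, which grow linearly with the dimension [NS17], say nothing in this regime. The usual explanation is that the Hessian of the loss has few large eigenvalues. Under assumptions of this kind, random-direction methods decrease the loss and reach first-order stationary points at rates governed by an effective rank [MGN+23, ZLT+24].

The losses in question are nonconvex, and a first-order stationary point may be a saddle point. Given gradients, saddle points can be escaped at a cost that is polylogarithmic in the dimension $d$ [JGN+17]. Given only function values, the known costs are at least linear in $d$. They include $\tilde O(d\epsilon^{-2})$ [VFP19, ZXG22], $\tilde O(d\epsilon^{-5/2})$ with two evaluations per step [RTL23], and $\tilde O(d\epsilon^{-7/4})$ with acceleration [ZG23]; see also [LOS21, BG22, DG23, LPY+26].

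The closest earlier work is by Yue, Yang, Fang and Lin [YYFL23]. They measured the effective dimension by
$$E_p=\sup_x\sum_i|\lambda_i(\nabla^2f(x))|^p,$$
and gave the bound $\tilde O(E_{1/2}\,\epsilon^{-7/4}+d\,\epsilon^{-3/2})$. This still charges $d$ evaluations to each of $\epsilon^{-3/2}$ outer iterations. To our knowledge, it has remained open whether a small effective dimension allows one to find a local minimizer with fewer than $d$ evaluations in total.

We answer this question for the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is nonconvex, has a Lipschitz Hessian, and is accessible only through its values. We remove $d$ from the complexity altogether, and we prove a matching lower bound in terms of the effective dimension. Table 1 compares the results.

There is a basic obstacle. With $m\ll d$ evaluations, a method can only find directions whose correlation with a hidden descent direction is about $\sqrt{m/d}$. To advance a distance $r$ along the hidden direction, it must take a step of length $r\sqrt{d/m}$. Analyses of saddle-point escape rely on the iterates staying in a ball where the Hessian is almost constant, and such a step leaves that ball at once. The Lipschitz assumption alone bounds the error of the quadratic model only by $\rho r^3(d/m)^{3/2}$.

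We prove that this error is in fact $O(\rho r^3)$, uniformly over a ball in a random subspace, as soon as $m$ exceeds the effective dimension (Theorem 3.1). A Newton method confined to fresh random subspaces therefore needs only $O(\epsilon^{-3/2})$ iterations, as it would in the full space. We then solve each subproblem with a number of evaluations that is nearly linear in the effective dimension.

| Reference | Bounded quantity | Function evaluations |
|---|---|---|
| [VFP19, ZXG22] | operator norm of the Hessian | $\tilde O(d\,\epsilon^{-2})$ |
| [ZG23] | operator norm of the Hessian | $\tilde O(d\,\epsilon^{-7/4})$ |
| [YYFL23] | $E_{1/2}$ | $\tilde O(E_{1/2}\,\epsilon^{-7/4}+d\,\epsilon^{-3/2})$ |
| **Corollary 4.1** | $E_{1/2}$ | $\tilde O(E_{1/2}\,\epsilon^{-7/4})$ |
| **Corollary 4.1, Theorem 4.2** | $E_1$ | $\tilde\Theta(E_1\,\epsilon^{-2})$ |
| **Theorems 4.1(a), 4.2** | $D$ | $\tilde\Theta(D\,\epsilon^{-3/2})$ |
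| **Theorem 4.1(b)** | $k$ | $\tilde O(k^2\epsilon^{-3/2})$ |

*Table 1: Cost of finding an $\epsilon$-local minimizer. Lipschitz constants and the initial gap are suppressed. The effective dimensions $D$ and $k$ are defined in Section 2.*

**More Related Works.** Two special cases avoid the obstacle above. If $f$ depends only on a fixed low-dimensional projection of $x$, a single random embedding suffices [WHZ+16]. If $f$ is quadratic, there is no remainder to control, and an eigenvalue below $-\gamma$ can be detected with $\tilde O(E_1/\gamma)$ bilinear queries [NSW22]. Second-order guarantees for random-subspace methods on general functions appear in [CR24, CST25]. They assume Hessians of low rank, and their bounds depend on $d$ through the norm of the sketch.

Several ingredients of our proof are borrowed. Sketching a fixed matrix at its effective dimension is standard [CNW16]. Bounding a supremum by a Gaussian change of measure is the PAC-Bayesian method of [CG17, Zhi24]. The reduction of a nonconvex model to convex quadratics follows [AAB+17, CDHS18], and we find negative curvature by shift-and-invert [GHJ+16]. Our linear solver uses power-law memory, as in [Yar25], and a complexity of the same order for convex quadratics is stated in [YYFL23]. Its analysis absorbs noise whose variance is proportional to the squared gradient, as is done under the strong growth condition in [VBS19, RBGM20].

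## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a random scalar, vector or matrix, $\|X\|_q=(\mathbf E\|X\|^q)^{1/q}$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Assumption 2.1 (Lipschitz Hessian).** The function $f$ is twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$.

**Assumption 2.2 (Bounded gap).** The initial point satisfies $f(x_0)-\inf f\le\Delta$.

**Assumption 2.3 (Zeroth-order oracle).** A query at $x$ returns $f(x)$.

Throughout, $\epsilon>0$ is the target accuracy and $\gamma=\sqrt{\rho\epsilon}$.

**Definition 2.1 ($\epsilon$-local minimizer).** A point $x$ is an $\epsilon$-local minimizer if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

**Definition 2.2 (Effective dimensions).** For a symmetric matrix $A$ and a scale $\lambda>0$, let $t_i=|\lambda_i(A)|/\lambda$, and define
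$$k_\lambda(A)=\sum_i\min\{t_i,1\},\qquad D_\lambda(A)=\sum_i\min\{t_i,\sqrt{t_i}\}.$$
We set $k_\lambda(f)=\sup_xk_\lambda(\nabla^2f(x))$ and $D_\lambda(f)=\sup_xD_\lambda(\nabla^2f(x))$.

Up to a factor of two, $k_\lambda(A)$ is the statistical dimension $\operatorname{tr}(|A|(|A|+\lambda I)^{-1})$. The quantity $D_\lambda(A)$ also charges each large eigenvalue the square root of its ratio to $\lambda$. Termwise comparison gives $k_\lambda\le D_\lambda$, and gives $k_{\lambda/a}\le ak_\lambda$ and $D_{\lambda/a}\le aD_\lambda$ for $a\ge1$. It also gives
$$k_\lambda(f)\le E_p/\lambda^p\quad(0<p\le1),\qquad D_\lambda(f)\le E_p/\lambda^p\quad(\tfrac12\le p\le1).\tag{2}$$

**Remark 1.** Let $f(x)=\frac1n\sum_i\ell_i(a_i^\top x)$, with $\|a_i\|\le1$ and possibly nonconvex losses satisfying $|\ell_i''|,|\ell_i'''|\le1$. Then $E_1\le1$ and $\rho\le1$ for all $n$ and $d$. Definition 2.2 constrains only eigenvalues, so it is much weaker than asking for one matrix of small trace that dominates every Hessian. For instance, $\log\sum_ie^{x_i}$ has $E_1\le1$, while for $d\ge2$ any matrix dominating all its Hessians has trace at least $d/4$.

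The proof of our Taylor bound uses the effective dimension only through the following lemma.

**Lemma 2.1.** *Let $A,B$ be symmetric with $k_1(A),k_1(B)\le m$, and let $N=\|A-B\|+2$. Then $\|A-B\|_*\le2mN$ and $\|A-B\|_F^2\le2mN^2$.*

*Proof.* Write $A=A_1+A_2$, where $A_1$ keeps the eigenvalues of modulus greater than one. If $A_1$ has rank $a$, then $\|A_2\|\le1$ and $\|A_2\|_*\le m-a$. Split $B$ in the same way, with rank $b$. The matrix $A_1-B_1$ has rank at most $a+b$ and operator norm at most $N$. Hence $\|A-B\|_*\le(a+b)N+2m-a-b\le2mN$. The second claim follows from $\|M\|_F^2\le\|M\|\,\|M\|_*$. ∎

## 3 Taylor Expansion on a Random Subspace

Fix $x$, and denote the second-order remainder by
$$R(h)=f(x+h)-f(x)-\nabla f(x)^\top h-\tfrac12h^\top\nabla^2f(x)h.$$

A long Gaussian step is harmless for the following reason. Its average effect on $R$ is governed by the trace of $\nabla^2R$, and its fluctuation by $\nabla R$. Neither involves $d$. By Lemma 2.1, both stay small as long as the Hessian has not moved much in operator norm. Conversely, a Lipschitz Hessian cannot have moved much if $R$ is still small on a whole ball around the new point.

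The proof closes this circle along a Brownian path, using a change of measure to control the whole ball at once. A chaining argument then passes from one Gaussian step to all steps in a subspace.

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let Assumption 2.1 hold, let $r>0$, and let $m\ge\max\{2,k_{\rho r}(f)\}$ be an integer. Let $G\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/m)$ entries. For each fixed $x$, with probability at least $1-e^{-m}$, all $c\in\mathbb R^m$ with $\|c\|\le r$ satisfy*
$$|R(Gc)|\le C_0\rho r^3,\qquad\|\nabla R(Gc)\|\le C_0\rho r^2,\qquad\|\nabla^2R(Gc)\|\le C_0\rho r.$$

**Remark 2.** The derivatives in Theorem 3.1 are taken in $\mathbb R^d$. In particular, the full Hessian at $x+Gc$ is within $C_0\rho r$ of the Hessian at $x$, although the two points can be about $r\sqrt{d/m}$ apart. Uniformity in $c$ is needed because the algorithm chooses $c$ after drawing $G$. We have not optimized $C_0$, and the value given by our proof is large.

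## 4 Random-Subspace Newton Method

Given a bound $k\ge k_\gamma(f)$ and a failure probability $\delta\in(0,1)$, set
$$K=64(C_0+1),\qquad\lambda=\frac\gamma K,\qquad r=\frac\lambda\rho,\qquad\mu_0=\frac\gamma8,$$
$$T=\Big\lfloor\frac{\Delta}{\rho r^3}\Big\rfloor+1,\qquad m=\Big\lceil16(Kk+1)+32\log\frac{8T}\delta\Big\rceil.\tag{3}$$

> **Algorithm 1: Random-Subspace Newton Method**
>
> **For** $t=0,\dots,T-1$:
>
> 1. Draw $G\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1/m)$ entries. This implicitly defines $b=G^\top\nabla f(x_t)$, $B=G^\top\nabla^2f(x_t)G$, and the model $Q(c)=b^\top c+\frac12c^\top Bc$.
> 2. Using values of $f$, find $c$ with $\|c\|\le r$ and one of the following two properties.
>    - **Descent:** $Q(c)\le-\mu_0r^2/8$.
>    - **Stop:** $\|b+Bc\|\le3\mu_0r$ and $B\succeq-\mu_0I$.
> 3. Set $x_{t+1}=x_t+Gc$. If Step 2 reported Stop, return $x_{t+1}$.

Appendix B gives two implementations of Step 2. One measures every entry of $b$ and $B$. The other never forms $B$, and solves a few linear systems by a random-direction method with long memory.

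**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and put $T_\epsilon=1+\sqrt\rho\,\Delta/\epsilon^{3/2}$. In each case below, Algorithm 1 makes $O(T_\epsilon)$ iterations and returns an $\epsilon$-local minimizer with probability at least $1-\delta$.*

*a) Suppose that $D_\gamma(f)\le D$ with $D\ge1$, and take $k=D$. With $\iota=\log(eDT_\epsilon/\delta)$, the number of function evaluations is*
$$O\big(T_\epsilon\,(D+\iota)\,\iota^7\big).$$

*b) Suppose that $k_\gamma(f)\le k$. Then the evaluations of each iteration can be made in parallel, and their total number is*
$$O\big(T_\epsilon\,(k+\log(eT_\epsilon/\delta))^2\big).$$

*All implied constants are absolute.*

Combining part (a) with (2) gives the following.

**Corollary 4.1.** *Let $p\in[\frac12,1]$, $E_p\ge\gamma^p$ and $\sqrt\rho\,\Delta\ge\epsilon^{3/2}$. Then*
$$\tilde O\big(E_p\,\rho^{(1-p)/2}\,\Delta\,\epsilon^{-(3+p)/2}\big)$$
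*evaluations suffice to find an $\epsilon$-local minimizer. This is $\tilde O(E_1\Delta\epsilon^{-2})$ for $p=1$, and $\tilde O(E_{1/2}\,\rho^{1/4}\Delta\epsilon^{-7/4})$ for $p=\frac12$.*

A simple family of quadratics shows that part (a), and the case $p=1$, are optimal up to logarithmic factors.

**Theorem 4.2.** *There is an absolute constant $d_0$ such that the following holds whenever*
$$d:=\Big\lfloor\frac{D\sqrt\rho\,\Delta}{32\,\epsilon^{3/2}}\Big\rfloor\ge d_0.$$
*For every randomized algorithm that makes at most $d/2$ evaluations, there is a function $f$ on $\mathbb R^d$ satisfying Assumptions 2.1 and 2.2, with $E_1\le D\gamma$ and hence $D_\gamma(f)\le D$, on which the output $\hat x$ satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability less than $1/2$.*

**Remark 3.** If we know only that $\|\nabla^2f\|\le L$, then $E_{1/2}\le d\sqrt L$, and Corollary 4.1 recovers the rate $\tilde O(d\epsilon^{-7/4})$ of [ZG23]. If the spectrum decays very quickly, part (b) is better. By (2), it gives $\tilde O(E_p^2\,\epsilon^{-3/2-p})$, whose exponent is below $7/4$ when $p<1/4$.

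**Remark 4.** Theorem 4.2 concerns first-order stationarity alone. Over these classes, the second-order guarantee therefore costs only logarithmic factors more than a first-order one.

**Remark 5.** Our bounds count evaluations. Forming a query point takes time proportional to $d$, and the finite-difference radius in (8) shrinks with $d$.

## 5 Summary

We have determined, up to logarithmic factors, the number of function evaluations needed to find a local minimizer when the effective dimension $D$, or the nuclear norm of the Hessian, is bounded. The answer does not involve the ambient dimension, because quadratic models remain accurate along long random steps. We do not know whether the bound for $E_{1/2}$, or the quadratic dependence on $k$ in Theorem 4.1(b), is optimal. Our results also require exact function values and a bound on the effective dimension at every point. Noisy values and local bounds are left open.

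## Appendix A: Proof of Theorem 3.1

Replacing $f$ by $y\mapsto f(ry)/(\rho r^3)$, we may assume that $\rho=r=1$ and $k_1(f)\le m$. Let $W_t$ be a standard Brownian motion in $\mathbb R^d$, and let $\pi_h=\mathcal N(h,I/m)$. We use three standard facts.

**(F1) Gaussian Poincaré inequalities** [Pis86]. If $F:\mathbb R^d\to\mathbb R$ is locally Lipschitz and of polynomial growth, then $\operatorname{Var}F(W_t)\le t\,\mathbf E\|\nabla F(W_t)\|^2$. Moreover, for $q\ge2$,
$$\|F(W_t)-\mathbf EF(W_t)\|_q\le C\sqrt{qt}\,\|\nabla F(W_t)\|_q.$$

**(F2) Burkholder–Davis–Gundy inequality** [BY82]. A continuous local martingale with $M_0=0$ satisfies $\|M_t\|_q\le C\sqrt q\,\|\langle M\rangle_t^{1/2}\|_q$ for $q\ge2$.

**(F3) Donsker–Varadhan inequality.** For every $h$ and every $\pi_h$-integrable $\varphi$,
$$\int\varphi\,d\pi_h\le\log\int e^\varphi d\pi_0+\frac{m\|h\|^2}2.$$

**Preliminaries I: one Gaussian step.** Define
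$$\omega(t)=\sup_{x}\ \sup_{t'\le t}\ \|\nabla^2f(x+W_{t'})-\nabla^2f(x)\|_2,\qquad\omega=\omega(1/m).$$
Assumption 2.1 gives $\omega(t)\le\sqrt{td}<\infty$. Independence of increments and Minkowski's inequality give
$$\omega(nt)\le n\,\omega(t)\qquad(n=1,2,\dots).\tag{4}$$

For a fixed base point $x$, put
$$N(z)=\|\nabla^2R(z)\|+2,\qquad\bar N(z)=N(z)+\omega,\qquad P_t(z)=\mathbf ER(z+W_t),\qquad P=P_{1/m}.$$
The functions $N$ and $\bar N$ are 1-Lipschitz. Since $\nabla^2R(z)=\nabla^2f(x+z)-\nabla^2f(x)$, Lemma 2.1 gives
$$|\operatorname{tr}\nabla^2R(z)|\le2mN(z),\qquad\|\nabla^2R(z)\|_F^2\le2mN(z)^2.\tag{5}$$

**Lemma A.1.** *If $F$ has an $a$-Lipschitz Hessian and $|F|\le Y$ on the closed ball of radius $s$ around $z$, then*
$$\|\nabla F(z)\|\le\frac Ys+\frac{as^2}6,\qquad\|\nabla^2F(z)\|\le\frac{4Y}{s^2}+\frac{as}3.$$

**Lemma A.2.** *For every $z$ and every $t\le1/m$:*

*a) $\mathbf E|\operatorname{tr}\nabla^2R(z+W_t)|\le2m\bar N(z)$;*

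*b) $|P_t(z)-R(z)|\le\bar N(z)$;*

*c) $\|\nabla R(z+W_t)\|_2\le\|\nabla R(z)\|+4\bar N(z)$.*

These estimates contain $\omega$, which so far could be as large as $\sqrt{d/m}$. The next lemma is the central step.

**Lemma A.3.** *We have $\omega\le C$.*

**Preliminaries II: all steps in a subspace.**

**Lemma A.4.** *For $q\ge m$ and $0\le t_1\le t_2\le2/m$,*
$$\|R(W_{t_2})-R(W_{t_1})\|_q\le C\sqrt{m(t_2-t_1)}\;(q/m)^{3/2}.$$

**Lemma A.5.** *Let $G'\in\mathbb R^{d\times(m+1)}$ have independent $\mathcal N(0,1/m)$ entries. Then*
$$\Big\|\sup_{\|c\|\le\sqrt2}|R(G'c)|\Big\|_m\le C.$$

**Finishing the proof.** Write $G'=[G,w]$, where $w\sim\pi_0$, and define
$$F(G,w)=\sup_{\|c\|\le1}|R(Gc+w)|,\qquad\Gamma=\Big(\int F(G,w)^m\,d\pi_0(w)\Big)^{1/m}.$$
Lemma A.5 gives $\mathbf E\Gamma^m\le C^m$. By Markov's inequality, $\Gamma\le eC$ with probability at least $1-e^{-m}$. We work on this event.

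Let $\|c\|\le1$ and $\|h\|\le4$. The norm of $d\pi_h/d\pi_0$ in $L^{m/(m-1)}(\pi_0)$ equals $\exp\big(\frac{m\|h\|^2}{2(m-1)}\big)$, which is at most $e^{16}$. Hölder's inequality therefore gives
$$|P(Gc+h)|\le\int F(G,w)\,d\pi_h(w)\le e^{16}\Gamma.$$

Let $Y=\max_{\|h\|\le4}|R(Gc+h)|$. By Lemma A.1, $\|\nabla^2R(Gc)\|\le Y/4+4/3$. Hence $N(Gc+h)\le Y/4+8$ for $\|h\|\le4$. Lemma A.2(b) now yields
$$Y\le e^{16}\Gamma+Y/4+8+\omega.$$
By Lemma A.3, $Y\le C$. This bounds $|R(Gc)|$, and Lemma A.1 bounds the two derivatives. ∎

### A.1 Proofs of the lemmas on the Taylor remainder

**Proof of Lemma A.1.** Let $e$ be a unit vector. Up to an error of at most $as^3/3$ each,

- $F(z+se)-F(z-se)$ equals $2s\,e^\top\nabla F(z)$;
- $F(z+se)+F(z-se)-2F(z)$ equals $s^2e^\top\nabla^2F(z)e$.

These two differences have modulus at most $2Y$ and $4Y$, respectively. Taking the supremum over $e$ proves the lemma. ∎

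**Proof of Lemma A.2.** By the definition of $\omega$, we have $\|N(z+W_{t'})\|_2\le\bar N(z)$ for all $t'\le1/m$. Together with (5), this proves (a). Part (b) follows from (a) and the identity
$$P_t(z)-R(z)=\tfrac12\int_0^t\mathbf E\operatorname{tr}\nabla^2R(z+W_{t'})\,dt'.$$

For (c), note that $P_t-R$ has a 2-Lipschitz Hessian. By (b), its modulus is at most $\bar N(z)+1$ on the unit ball around $z$. Lemma A.1 and $\bar N\ge2$ give
$$\|\nabla P_t(z)-\nabla R(z)\|\le\bar N(z)+\tfrac43\le2\bar N(z).$$
Applying (F1) to each coordinate of $\nabla R$, and then using (5), we get
$$\mathbf E\|\nabla R(z+W_t)-\nabla P_t(z)\|^2\le t\,\mathbf E\|\nabla^2R(z+W_t)\|_F^2\le2\bar N(z)^2.$$
The triangle inequality completes the proof. ∎

**Proof of Lemma A.3.** Set $s=\max\{20,\sqrt\omega\}$ and $\tau=1/(1600m)$. Fix any base point $x$, and define
$$Y_t=\max_{\|h\|\le s}|R(W_t+h)|,\qquad\sigma=\min\big\{\tau,\ \inf\{t:Y_t\ge s^3\}\big\}.$$
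The process $Y_t$ is continuous and adapted, and $Y_0\le s^3/6$.

*Step 1: bounds up to the stopping time.* For $t\le\sigma$, Lemma A.1 gives
$$\|\nabla R(W_t)\|\le\tfrac76s^2,\qquad\|\nabla^2R(W_t)\|\le\tfrac{13}3s.\tag{6}$$
The Hessian is 1-Lipschitz and $\omega\le s^2$. So for $t\le\sigma$ and $\|h\|\le s$,
$$\|\nabla R(W_t+h)\|\le6s^2,\qquad\bar N(W_t+h)\le\tfrac{16}3s+2+s^2\le2s^2.\tag{7}$$

*Step 2: one event that controls every shift.* For $w\in\mathbb R^d$, define
$$M(w)=R(W_\sigma+w)-R(w)-\tfrac12\int_0^\sigma\operatorname{tr}\nabla^2R(W_t+w)\,dt,$$
$$V(w)=\int_0^\sigma\|\nabla R(W_t+w)\|^2dt.$$
On each Brownian path, both are continuous in $w$ and of polynomial growth.

For fixed $w$, Itô's formula identifies $M(w)$ with $\int_0^\sigma\nabla R(W_t+w)^\top dW_t$, whose quadratic variation is $V(w)$. Thus, with $\beta=4m/s$,
$$\mathbf E\exp\big(\pm\beta M(w)-\tfrac12\beta^2V(w)\big)\le1.$$
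By Tonelli's theorem and Markov's inequality, there is an event of probability at least $3/4$ on which, for both signs,
$$\int\exp\big(\pm\beta M-\tfrac12\beta^2V\big)\,d\pi_0\le8.$$

We work on this event, and let $\|h\|\le s$ be arbitrary. Lemma A.2(c), applied at the points $z=W_t+h$, and (7) give $\int V\,d\pi_h\le\tau(14s^2)^2$. Since $\log8+ms^2/2\le ms^2$, (F3) gives
$$\Big|\int M\,d\pi_h\Big|\le\frac\beta2\cdot196\,\tau s^4+\frac{ms^2}\beta=\frac{392}{1600}s^3+\frac{s^3}4\le\frac{s^3}2.$$

*Step 3: the process is not stopped early.* The integral $\int M\,d\pi_h$ equals $P(W_\sigma+h)-P(h)$ minus the averaged trace term. By Lemma A.2(a) and (7), that term has modulus at most $\tau m\cdot2s^2\le2s^2$. By Lemma A.2(b) and (7), replacing $P$ by $R$ costs at most $2s^2$ at each of the two points. Finally, $|R(h)|\le s^3/6$. Maximizing over $h$ gives
$$Y_\sigma\le\frac{s^3}6+\frac{s^3}2+6s^2<s^3.$$
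By continuity of $Y_t$, this forces $\sigma=\tau$.

*Step 4: closing the inequality.* Fix $t\le\tau$, and let $X=\|\nabla^2R(W_t)\|$. By (6) and Step 3, $X\le13s/3$ with probability at least $3/4$. By (F1), $\operatorname{Var}X\le t\le1$. Chebyshev's inequality then gives $\mathbf EX\le13s/3+2$, so
$$\|X\|_2\le13s/3+3\le5s.$$
The base point was arbitrary, so $\omega(\tau)\le5s$. By (4),
$$\omega\le8000\max\{20,\sqrt\omega\}.$$
Since $\omega$ is finite, $\omega\le8000^2$. ∎

**Proof of Lemma A.4.** Let $t\le2/m$ and $a=\sqrt{q/m}\ge1$. Lemma A.3 and (4) give $\|N(W_t)\|_2\le C$. Applying Lemma A.2(c) to the two halves of $[0,t]$, and using $\nabla R(0)=0$, gives $\|\nabla R(W_t)\|_2\le C$.

Now apply (F1) twice: first to the 1-Lipschitz function $N$, and then to $\|\nabla R\|$, whose gradient has norm at most $N$ almost everywhere. This yields
$$\|N(W_t)\|_q\le Ca,\qquad\|\nabla R(W_t)\|_q\le Ca^2.$$
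By Itô's formula, (F2), (5) and Minkowski's inequality,
$$\|R(W_{t_2})-R(W_{t_1})\|_q\le C\sqrt{q(t_2-t_1)}\,a^2+Cm(t_2-t_1)\,a.$$
The claim follows because $m(t_2-t_1)\le2$. ∎

**Proof of Lemma A.5.** Let $\mathcal B$ be the ball of radius $\sqrt2$ in $\mathbb R^{m+1}$, and let $X_c=R(G'c)$. Call $(a,b)\in\mathcal B^2$ an *orthogonal pair* if $a\perp(b-a)$. For such a pair, $(G'a,G'b)$ has the law of $(W_{\|a\|^2/m},W_{\|b\|^2/m})$. Lemma A.4 therefore gives
$$\|X_b-X_a\|_q\le C\|b-a\|\,(q/m)^{3/2}\qquad(q\ge m).$$

We claim that any $c,c'\in\mathcal B$ at distance $\ell$ are joined by at most three orthogonal pairs, each of length at most $C\sqrt\ell$. This is immediate if $c=0$. Otherwise, let $a$ be the projection of $c'$ onto the line spanned by $c$. Then $(a,c')$ is an orthogonal pair of length at most $\ell$, and $\|a-c\|\le\ell$. It remains to join $a$ to $c$.

- If $a^\top c\le0$, use $(0,a)$ and $(0,c)$. Both have length at most $\ell$.
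- Otherwise, $\{a,c\}=\{\alpha e,\beta e\}$ for a unit vector $e$ and $0<\alpha\le\beta\le\sqrt2$. Take a unit vector $e'\perp e$, and set $b=\alpha e+\sqrt{\alpha(\beta-\alpha)}\,e'$. Then $\|b\|^2=\alpha\beta=b^\top(\beta e)$. Hence $(\alpha e,b)$ and $(b,\beta e)$ are orthogonal pairs, of lengths $\sqrt{\alpha(\beta-\alpha)}$ and $\sqrt{\beta(\beta-\alpha)}$.

This proves the claim. It follows that, for all $c,c'\in\mathcal B$ and $q\ge m$,
$$\|X_c-X_{c'}\|_q\le C\|c-c'\|^{1/2}(q/m)^{3/2}.$$

Let $\mathcal B_0=\{0\}$. For $j\ge1$, let $\mathcal B_j\subset\mathcal B$ be a $2^{1-j}$-net of size at most $e^{Cjm}$. Assign to each $c\in\mathcal B_j$ a nearest point $c^-\in\mathcal B_{j-1}$. Using the moment of order $jm$ at level $j$,
$$\Big\|\max_{c\in\mathcal B_j}|X_c-X_{c^-}|\Big\|_m\le|\mathcal B_j|^{1/(jm)}\max_{c\in\mathcal B_j}\|X_c-X_{c^-}\|_{jm}\le C\,2^{-j/2}j^{3/2}.$$
These bounds are summable in $j$. Since $X_0=0$ and $c\mapsto X_c$ is continuous, the lemma follows. ∎

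## Appendix B: Proof of Theorem 4.1

**Preliminaries I: the sketched model.** The first lemma transfers stationarity from the sketched model to the full quadratic model.

**Lemma B.1.** *Let $g\in\mathbb R^d$, let $H$ be symmetric, and let $m\ge16(k_\lambda(H)+1)$. Put $b=G^\top g$ and $B=G^\top HG$. With probability at least $1-3e^{-m/32}$, all of the following hold.*

*a) For all $c$, $\ \|g+HGc\|\le2\|b+Bc\|+10\lambda\|c\|$.*

*b) For all $\mu\ge0$, $\ B\succeq-\mu I$ implies $H\succeq-(4\mu+16\lambda)I$.*

*c) $\|b\|\le\frac32\|g\|$ and $\sum_i\sqrt{|\lambda_i(B)|/\lambda}\le\frac32D_\lambda(H)+2m$.*

**Preliminaries II: the subproblem.** The model is accessed by finite differences. At the current point $x$, for $h=Gc$ and $\nu>0$, Assumption 2.1 gives
$$\begin{aligned}\Big|\frac{f(x+\nu h)-f(x-\nu h)}{2\nu}-b^\top c\Big|&\le\frac{\rho\nu^2\|h\|^3}6,\\ \Big|\frac{f(x+\nu h)+f(x-\nu h)-2f(x)}{\nu^2}-c^\top Bc\Big|&\le\frac{\rho\nu\|h\|^3}3.\end{aligned}\tag{8}$$
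The algorithm knows $h$ and may choose $\nu$. By polarization, it can therefore measure $b^\top u$ and $u^\top Bc$ to any prescribed accuracy with $O(1)$ evaluations.

**Lemma B.2.** *Let $A$ be symmetric with eigenvalues $a_i\ge\mu>0$, and suppose that $\sum_i\sqrt{a_i/\mu}\le S$ with $S\ge3$. Let $\|y\|\le Y$, where $\mu,S,Y$ are known. Suppose that $u^\top(Ac-y)$ can be measured, for any $u$ and $c$, to any prescribed accuracy. For $\varepsilon,\delta'\in(0,\frac12]$, one can find $c$ such that $\|Ac-y\|\le\varepsilon Y$ with probability at least $1-\delta'$, using*
$$O\Big(S\log^4S\,\log\frac1{\varepsilon\delta'}\Big)$$
*measurements.*

**Lemma B.3.** *Step 2 of Algorithm 1 has the following implementations.*

*a) Suppose that $\sum_i\sqrt{|\lambda_i(B)|/\mu_0}+2m\le S$ and $\|b\|\le Z\mu_0r$, where $S$ and $Z\ge1$ are known. For $\delta_1\in(0,\frac12]$, Step 2 can be carried out with probability at least $1-\delta_1$, using $O(S\log^7(SZ/\delta_1))$ evaluations.*

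*b) Step 2 can always be carried out deterministically, using $O(m^2)$ nonadaptive evaluations.*

**Finishing the proof.** Consider one iteration, conditionally on the past, and write $g=\nabla f(x_t)$ and $H=\nabla^2f(x_t)$. We have $k_\lambda(f)\le Kk$ and $\lambda=\rho r$. By (3), Theorem 3.1 and Lemma B.1 both apply. Their conclusions hold together except with probability $4e^{-m/32}\le\delta/(2T)$. Suppose that they hold, and that Step 2 succeeds.

If Step 2 reports Descent, then, because $\mu_0r^2/8=(C_0+1)\rho r^3$,
$$f(x_{t+1})-f(x_t)=Q(c)+R(Gc)\le-\rho r^3.$$
Since $T\rho r^3>\Delta$, this cannot happen in all $T$ iterations.

If Step 2 reports Stop, then Lemma B.1(a), Lemma B.1(b) and Theorem 3.1 give
$$\|\nabla f(x_{t+1})\|\le\|g+HGc\|+\|\nabla R(Gc)\|\le6\mu_0r+(10+C_0)\lambda r\le\gamma r\le\epsilon,$$
$$\lambda_{\min}(\nabla^2f(x_{t+1}))\ge-4\mu_0-(16+C_0)\lambda\ge-\gamma.$$
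So the returned point is an $\epsilon$-local minimizer. We have $T=O(T_\epsilon)$, and part (b) follows from Lemma B.3(b) and a union bound.

For part (a), we check the hypotheses of Lemma B.3(a) in an iteration that is preceded by no failure. Since $\mu_0\ge\lambda$ and $D_\lambda(f)\le KD$, Lemma B.1(c) permits the choice $S=2KD+4m$, which is $O(D+\iota)$.

The bound $D_\gamma(f)\le D$ implies that $\|\nabla^2f\|\le D^2\gamma$ everywhere. As $f(x_t)\le f(x_0)$, it follows that
$$\|g\|^2\le2D^2\gamma\Delta\le2D^2\gamma\,T\lambda r^2.$$
By Lemma B.1(c), we may take $Z=24D\sqrt T$. Choose $\delta_1=\delta/(2T)$. A union bound gives success probability at least $1-\delta$.

All loops in Step 2 have prescribed maximum lengths. Each iteration therefore uses $O((D+\iota)\iota^7)$ evaluations, whether or not a failure has occurred. ∎

### B.1 Proofs of the lemmas on the Newton method

**Proof of Lemma B.1.** Write $H=H_1+H_2$, where $H_1$ keeps the eigenvalues of modulus greater than $\lambda$. The space $\mathcal V=\operatorname{range}(H_1)+\operatorname{span}(g)$ has dimension at most $m/16$. Let $U$ have orthonormal columns spanning $\mathcal V$. We use two standard bounds.

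- An $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries and $n\le m$ has all its singular values within $\sqrt{n/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$ [DS01].
- For a fixed matrix $M$, we have $\|MG\|\le(1+t)\|M\|+\|M\|_F/\sqrt m$, except with probability $e^{-mt^2/2}$. This is the Chevet–Gordon inequality [Gor85] combined with Gaussian concentration.

Apply them with $t=1/4$ to $G^\top U$ and to $M=|H_2|^{1/2}$. Here $\|M\|^2\le\lambda$ and $\|M\|_F^2\le m\lambda/16$. Except with probability $3e^{-m/32}$, the singular values of $G^\top U$ lie in $[\frac12,\frac32]$ and $\|MG\|\le2\sqrt\lambda$. In particular,
$$\|H_2G\|\le2\lambda,\qquad\|G^\top H_2G\|\le4\lambda.$$

a) The vector $g+H_1Gc$ lies in $\mathcal V$. Its norm is therefore at most
$$2\|G^\top(g+H_1Gc)\|\le2\|b+Bc\|+8\lambda\|c\|.$$
Adding $\|H_2Gc\|\le2\lambda\|c\|$ proves the claim.

b) We may assume that $\lambda_{\min}(H)<-\lambda$, so that a corresponding unit eigenvector $v$ lies in $\mathcal V$. There is a $c$ with $\|c\|\le2$ and $U^\top Gc=U^\top v$. Then
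$$\lambda_{\min}(H)=c^\top G^\top H_1Gc\ge-(\mu+4\lambda)\|c\|^2\ge-4\mu-16\lambda.$$

c) The first bound holds because $g\in\mathcal V$. By Weyl's inequality, the ordered singular values satisfy $s_i(B)\le\frac94s_i(H_1)+4\lambda$. Take square roots and sum over $i\le m$. ∎

**Proof of Lemma B.2.** Put $\vartheta=1/(2\log S)\le1/2$ and $\beta=2-\vartheta$. Define weights $\kappa_j$ by $\sum_{j\ge0}\kappa_jz^j=(1-z)^{-\beta}$. From a starting point $c_0$, iterate
$$c_{t+1}=c_0-\eta\sum_{j=0}^t\kappa_{t-j}\hat v_j.$$
Here $v_j=Ac_j-y$, the directions $u_j\sim\mathcal N(0,I)$ are independent, and $\hat v_j$ is $u_j$ times a measurement of $u_j^\top v_j$ to accuracy $\zeta/\|u_j\|$. The parameters $\eta$ and $\zeta$ are chosen below. Thus
$$\hat v_j=v_j+\xi_j+e_j,\qquad\xi_j=(u_ju_j^\top-I)v_j,\qquad\|e_j\|\le\zeta.$$
We work in an eigenbasis of $A$. The $\xi_j$ are martingale differences, and each coordinate satisfies
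$$\mathbf E[\xi_{j,i}^2\mid\text{past}]=\|v_j\|^2+v_{j,i}^2\le2\|v_j\|^2.\tag{9}$$

*Step 1: transfer functions.* Fix a coordinate $i$, and put $\alpha=\eta a_i$. The formal generating functions of that coordinate satisfy $v(z)=v_0/(1-z)-\alpha z(1-z)^{-\beta}\hat v(z)$. Equivalently,
$$v(z)=\frac{(1-z)^{\beta-1}}{F(z)}\,v_0-\frac{\alpha z}{F(z)}\big(\xi(z)+e(z)\big),\qquad F(z)=(1-z)^\beta+\alpha z.\tag{10}$$
We claim that, for $0<\alpha\le1/8$ and $|z|\le1$,
$$|F(z)|\ge\tfrac\vartheta8\big(|1-z|^\beta+\alpha\big).\tag{11}$$

If $|1-z|\ge1/2$, then $|1-z|^\beta\ge2\alpha$, and (11) follows from the triangle inequality. Otherwise $|z|\ge1/2$. By symmetry and continuity, we may assume that $\operatorname{Im}z>0$.

In the triangle with vertices $0,1,z$, let $\phi$ be the angle at $0$ and $\psi$ the angle at $1$. Then $\phi\le\pi/6$. Since $|z|\le1$, the angle $\psi$ is no larger than the angle at $z$, so $\psi\le(\pi-\phi)/2$. The angle between $\alpha z$ and $(1-z)^\beta$ is therefore
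$$\phi+\beta\psi\le\pi-\tfrac\vartheta2(\pi-\phi)\le\pi-\vartheta.$$
Projecting onto their bisector gives $|F(z)|\ge\sin(\vartheta/2)\,(|1-z|^\beta+\alpha|z|)$, which proves (11).

Both fractions in (10) are thus analytic in the disk and continuous on its closure. We apply Parseval's identity and (11), use $|1-e^{\mathrm i\theta}|\asymp|\theta|$ on $[-\pi,\pi]$, and substitute $\theta=\alpha^{1/\beta}\theta'$. The sums of squared Taylor coefficients of the two fractions are then at most, respectively,
$$\frac C{\vartheta^2}\int_0^\infty\frac{\theta^{2\beta-2}\,d\theta}{(\theta^\beta+\alpha)^2}\le\frac{C\alpha^{-1/\beta}}{\vartheta^2}\qquad\text{and}\qquad\frac C{\vartheta^2}\int_0^\infty\frac{\alpha^2\,d\theta}{(\theta^\beta+\alpha)^2}\le\frac{C\alpha^{1/\beta}}{\vartheta^2}.$$
Also $|\alpha z/F(z)|\le8/\vartheta$. Convolution with the coefficients of the second fraction therefore has norm at most $8/\vartheta$ on $\ell^2$.

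*Step 2: absorbing the noise.* Let $\Sigma^2=\sum_{t<n}\mathbf E\|v_t\|^2$, which is finite. We apply Minkowski's inequality to the three terms of (10), using (9) and orthogonality of martingale differences for the term in $\xi$. For an absolute constant $C_1\ge1$,
$$\Sigma\le\frac{C_1}\vartheta(\eta\mu)^{-1/(2\beta)}\|v_0\|+\frac{C_1}\vartheta\Big(\sum_i(\eta a_i)^{1/\beta}\Big)^{1/2}\Sigma+\frac{8\zeta\sqrt n}\vartheta.$$

Since $a_i/\mu\le S^2$, we have $(a_i/\mu)^{1/\beta}\le S^{\vartheta/\beta}\sqrt{a_i/\mu}\le2\sqrt{a_i/\mu}$. Choose $\eta$ by
$$(\eta\mu)^{1/\beta}=\frac{\vartheta^2}{8C_1^2S}.$$
Then $\sum_i(\eta a_i)^{1/\beta}\le\vartheta^2/(4C_1^2)$. This ensures that $\eta a_i\le1/8$ for all $i$, and it makes the coefficient of $\Sigma$ on the right at most $1/2$. Hence
$$\Sigma\le6C_1^2\vartheta^{-2}\sqrt S\,\|v_0\|+16\zeta\sqrt n/\vartheta.$$

*Step 3: restarting.* Take $n=\lceil144C_1^4S\vartheta^{-4}\rceil$. The average $\bar c$ of $c_0,\dots,c_{n-1}$ satisfies
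$$\|A\bar c-y\|_2\le\Sigma/\sqrt n\le\tfrac12\|v_0\|+16\zeta/\vartheta.$$
Start at $0$, and restart from the average, for $J=\lceil\log_2(2/(\varepsilon\delta'))\rceil$ runs in all. With $\zeta=\vartheta\varepsilon\delta'Y/64$, the final residual has $L^2$ norm at most
$$2^{-J}Y+32\zeta/\vartheta\le\varepsilon\delta'Y.$$
Markov's inequality completes the proof. ∎

**Proof of Lemma B.3.** We start with two deterministic observations.

*Negative curvature.* Suppose that $w$ is a unit vector with $w^\top Bw\le-\mu_0/2$. Measure $b^\top w$ to accuracy $\mu_0r/8$, and choose the sign of $c=\pm rw$ so that the measured value of $b^\top c$ is nonpositive. Then $Q(c)\le\mu_0r^2/8-\mu_0r^2/4$, which is a valid Descent answer.

*Regularized Newton step.* Suppose that $B\succeq-\mu_0I$, and let $A=B+2\mu_0I$. Let $c$ have residual $e=Ac+b$ with $\|e\|\le\mu_0r/2$. If $\|c\|\le r$, then $\|b+Bc\|\le\frac52\mu_0r$, which is a valid Stop answer. Otherwise put $t=r/\|c\|<1$. Then
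$$Q(tc)+\mu_0r^2=t\,e^\top c-\big(t-\tfrac{t^2}2\big)c^\top Ac\le\mu_0r^2/2.$$
So $Q(tc)\le-\mu_0r^2/2$, and $tc$ is a valid Descent answer.

a) The hypothesis gives $\|B\|\le S^2\mu_0$ and $m\le S$. Let $j_0=\lceil2\log_2S\rceil$. We go through the levels $\mu=2^j\mu_0$ for $j=j_0,\dots,1$, maintaining the invariant $B\succeq-\mu I$. It holds at the first level. Under the invariant, $A=B+2\mu I$ satisfies the hypotheses of Lemma B.2 with parameters $\mu$ and $S$.

At level $\mu$, put $\delta_2=\delta_1/(2j_0)$ and $J=\lceil C_2\log(S/\delta_2)\rceil$, where $C_2$ is a sufficiently large absolute constant. Draw $w_0$ uniformly from the unit sphere of $\mathbb R^m$. For $i=0,\dots,J-1$, use Lemma B.2 to find $w_{i+1}$ with
$$\|Aw_{i+1}-\mu w_i\|\le4^{-J}\mu\|w_i\|.$$
The matrix $M=\mu A^{-1}$ has norm at most one, and $\|w_{i+1}-Mw_i\|\le4^{-J}\|w_i\|$. Therefore
$$\|w_J-M^Jw_0\|\le(1+4^{-J})^J-1\le2^{-J}.$$

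Let $w=w_J/\|w_J\|$, and measure $w^\top Bw$ to accuracy $0.02\mu$. Accept $w$ if the measurement is at most $-0.28\mu$; if $w_J=0$, do not accept. An accepted $w$ satisfies $w^\top Bw\le-\mu/4\le-\mu_0/2$, and we finish by the first observation.

We now show that $w$ is accepted if $\lambda_{\min}(B)\le-\mu/2$. Let $v$ be a corresponding unit eigenvector. Its eigenvalue for $M$ is at least $2/3$. Except with probability $\delta_2$, we have $|v^\top w_0|\ge\delta_2/\sqrt m$.

Let $\Pi$ be the projection onto the eigenvectors of $B$ with eigenvalues above $-\mu/3$. Then $\|M\Pi\|\le3/5$, and so
$$\|\Pi w_J\|\le2(3/5)^J,\qquad\|w_J\|\ge(2/3)^J\delta_2/\sqrt m-2^{-J}.$$
For $C_2$ large enough, these bounds imply $\|\Pi w\|^2\le1/(60S^2)$. Hence
$$w^\top Bw\le-\tfrac\mu3\big(1-\|\Pi w\|^2\big)+S^2\mu\|\Pi w\|^2\le-0.3\mu,$$
and $w$ is accepted. Consequently, if $w$ is not accepted, the invariant holds with $\mu/2$ in place of $\mu$.

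If no level accepts, then $B\succeq-\mu_0I$. We apply Lemma B.2 with $A=B+2\mu_0I$, $y=-b$, $Y=Z\mu_0r$ and $\varepsilon=1/(2Z)$, and finish by the second observation.

There are at most $j_0J+1$ linear solves. Giving each of them failure probability $\delta_1/(2j_0J+2)$ makes the total failure probability at most $\delta_1$. With $\ell=\log(SZ/\delta_1)$, there are $O(\ell^2)$ solves, and each uses $O(S\ell^5)$ evaluations.

b) Measure all entries of $b$ and $B$, accurately enough to obtain $\hat b$ and a symmetric $\hat B$ with $\|\hat b-b\|\le\mu_0r/8$ and $\|\hat B-B\|\le\mu_0/8$.

If $\lambda_{\min}(\hat B)\le-3\mu_0/4$, apply the first observation to a corresponding unit eigenvector $w$, with $\hat b^\top w$ as the measurement.

Otherwise, both $\hat B$ and $B$ are at least $-\mu_0I$. Apply the second observation to the model $(\hat b,\hat B)$, solving the linear system exactly. On the ball of radius $r$, passing from this model to $Q$ changes gradients by at most $\mu_0r/4$ and values by at most $\mu_0r^2/4$. The answer therefore remains valid for $Q$. ∎

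## Appendix C: Proof of Theorem 4.2

Let $x_0=0$ and $\mu=32\epsilon^2/\Delta$, so that $d=\lfloor D\gamma/\mu\rfloor$. For $a\in\mathbb R^d$, define
$$f_a(x)=\tfrac\mu2\|x\|^2-4\epsilon\,a^\top x.$$
The Hessian is constant, and its nuclear norm is $d\mu\le D\gamma$. The initial gap is $8\epsilon^2\|a\|^2/\mu$, which is at most $\Delta$ when $\|a\|\le2$.

Draw $a\sim\mathcal N(0,I/d)$, and condition on the algorithm's random seed. A query at $x$ reveals only $a^\top x$. By induction over the queries, given the transcript, the projection of $a$ onto the orthogonal complement of the query points is still a centered Gaussian with covariance $I/d$ on that subspace. The subspace has dimension at least $d/2$.

The condition $\|\nabla f_a(\hat x)\|\le\epsilon$ says that $a$ is within $1/4$ of $\mu\hat x/(4\epsilon)$, a point determined by the transcript. Among balls of a given radius, the centered one has the largest Gaussian measure. The success probability is therefore at most
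$$\mathbb P\big(\chi^2_{\lceil d/2\rceil}\le d/16\big).$$
This tends to zero as $d\to\infty$, and so does $\mathbb P(\|a\|>2)$. For $d\ge d_0$, the success probability conditional on $\|a\|\le2$ is thus less than $1/2$. The same then holds for some fixed $a$ with $\|a\|\le2$. ∎

## References

[AAB+17] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.

[BG22] K. Balasubramanian, S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points. Found. Comput. Math., 2022.

[BY82] M. Barlow, M. Yor. Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times. J. Funct. Anal., 1982.

[CDHS18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.

[CG17] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

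[CNW16] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016.

[CR24] C. Cartis, L. Roberts. Randomized subspace derivative-free optimization with quadratic models and second-order convergence. Preprint, 2024.

[CST25] C. Cartis, Z. Shao, E. Tansley. Random subspace cubic-regularization methods, with applications to low-rank functions. Preprint, 2025.

[DG23] N. Doikov, G. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. Preprint, 2023.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[GHJ+16] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

[Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

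[JGN+17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[LOS21] A. Lucchi, A. Orvieto, A. Solomou. On the second-order convergence properties of random search methods. NeurIPS, 2021.

[LPY+26] M. Lei, T. K. Pong, M.-C. Yue, L. Zeng, H. Zhang. A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity. arXiv:2607.21258, 2026.

[MGN+23] S. Malladi, T. Gao, E. Nichani, A. Damian, J. Lee, D. Chen, S. Arora. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[NS17] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[NSW22] D. Needell, W. Swartworth, D. Woodruff. Testing positive semidefiniteness using linear measurements. FOCS, 2022.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

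[RBGM20] A. Roy, K. Balasubramanian, S. Ghadimi, P. Mohapatra. Escaping saddle-points faster under interpolation-like conditions. NeurIPS, 2020.

[RTL23] Z. Ren, Y. Tang, N. Li. Escaping saddle points in zeroth-order optimization: the power of two-point estimators. ICML, 2023.

[VBS19] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[VFP19] E.-V. Vlatakis-Gkaragkounis, L. Flokas, G. Piliouras. Efficiently avoiding saddle points with zero order methods: no gradients required. NeurIPS, 2019.

[WHZ+16] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. JAIR, 2016.

[Yar25] D. Yarotsky. Corner gradient descent. Preprint, 2025.

[YYFL23] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

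[ZG23] H. Zhang, B. Gu. Faster gradient-free methods for escaping saddle points. ICLR, 2023.

[Zhi24] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. Electron. J. Probab., 2024.

[ZLT+24] L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: private fine-tuning of language models without backpropagation. ICML, 2024.

[ZXG22] H. Zhang, H. Xiong, B. Gu. Zeroth-order negative curvature finding: escaping saddle points without gradients. NeurIPS, 2022.
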